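\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,framed,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\Gap{\mathrm{Gap}}
\def\Sep{\mathrm{Sep}}
\def\Stack{\mathrm{Stack}}
\def\Free{\mathrm{Free}}
\def\one{\mathbf{1}}

\begin{document}

\title{Cutting Jobs for Multiple Choice Balls-into-Bins:\\ Optimal Piece Sizes and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Park's $(k,d)$-choice process, a job is cut into $k$ equal pieces, which go to the least loaded of $d$ bins probed uniformly at random among $n$. This paper asks whether the pieces should be equal. For fixed $k$ and $d\geq2$, and after any number $T\geq n/k$ of jobs, we show that the best possible gap between the maximum and the average load is $\ln\ln n/\ln\Lambda\pm O(1)$ jobs with high probability. If $k<d$ and each probe takes at most one piece, equal pieces give $\Lambda=(d-k+1)^k$, whereas the best cut has logarithmic sizes and gives $\Lambda=d(d-1)\cdots(d-k+1)$. If $k\leq d$ and pieces may share a probe, the best $\Lambda$ is the number of matchings of the complete bipartite graph $K_{k,d-1}$. If $k\leq d$ and the job is cut after probing, $\Lambda=d^k$. These values come from a minimax formula, valid for every fixed compact set of allowed splits in which any given probe can be left unused. Our bounds for water-filling hold uniformly in $k\leq d\leq n$, and they confirm a suggestion of Park about constant maximum load.
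\end{abstract}

\section{Introduction}
Suppose that balls arrive one at a time, and that each joins the least loaded of $d\geq2$ bins chosen independently and uniformly at random ({\it i.u.r.}) from $n$. For fixed $d$, the \emph{gap} between the maximum and the average load is $\ln\ln n/\ln d+O(1)$ with high probability. Azar et al.\ \cite{ABKU} proved this for $n$ balls, and Berenbrink et al.\ \cite{BCSV} for any larger number. V\"ocking's asymmetric scheme \cite{V,BCSV} uses non-uniform probes to replace $\ln d$ by $d\ln\phi_d$, where $\phi_2$ is the golden ratio and $\phi_d<2$.

In the $(k,d)$-choice process of Park \cite{Park}, a group of $k<d$ balls shares $d$ probes and occupies the $k$ lightest. For $n$ balls, she obtained a maximum load of $\ln\ln n/\ln(d-k+1)+O(1)$ when $d_k=d/(d-k)$ is bounded, with a further term of order $\ln d_k/\ln\ln d_k$ otherwise. For more balls, her bounds require $d\geq2k$ and do not match in general. She also suggested that the maximum load might be constant for large $d$, even when $k\approx d$, if a light bin could take several balls on one probe.

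In one of her applications, the $k$ balls are the chunks of a file. Their sizes are then a design choice, which raises the following questions. Should the chunks be equal? If not, which sizes are best? How much is lost by cutting the file before the probes are answered?

We answer these questions up to an additive constant in the gap, for fixed $k$ and $d$. An example shows the flavor of the answers. Take two probes and two pieces, allow both pieces to enter the same bin, and measure the gap in jobs. Two halves give $\ln\ln n/\ln 2.618\ldots$, exactly as V\"ocking's scheme does. Pieces in the ratio $\ln2:\ln\frac32$, about $63:37$, give $\ln\ln n/\ln3$, and every other ratio is worse. Cutting after probing gives $\ln\ln n/\ln4$.

To our knowledge, piece sizes have not been optimized before in this setting. In work on weighted balls \cite{BFHM,PTW,TW}, the weights are given to the algorithm. Ying et al.\ \cite{YSK} studied water-filling with equal tasks in a queueing model. The filling processes of Los et al.\ \cite{LSS} place a variable number of balls per round and have gap $O(\log n)$. Forming bags of work before the machines are known is also the theme of \cite{SZ,EHM}, which concern worst-case ratios for a single assignment.

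Our lower bound adapts the induction over phases of \cite{ABKU}. For the upper bound, the majorization arguments of \cite{BCSV,Park} are not available, because unequal weights break them \cite{BFHM}. We follow Talwar and Wieder \cite{TW} in starting from the hyperbolic cosine potential of Peres et al.\ \cite{PTW}. Their layered induction loses an additive $O(\ln\ln\ln n)$, which we avoid by using one doubly exponential potential. Related super-exponential potentials, and the use of a steeper potential to concentrate a flatter one, appear in Los and Sauerwald \cite{LS}.

The remainder of this section states the results and gives numerical values and applications. Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:key} finds the optimal cuts. Sections~\ref{sec:up} and~\ref{sec:lo} prove the upper and lower bounds on the gap. The lemmas are proved in Section~\ref{sec:lemmas}, and Section~\ref{sec:con} lists open problems.

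\subsection{Main Results}
Let $k\geq1$ and $d\geq2$ be integers. From now on a job has weight $k$, so that $k$ equal pieces are unit balls. A \emph{menu} is a nonempty compact set $\W\subseteq\{w\in\mathbb{R}_{\geq0}^d:\sum_l w_l=k\}$.
\begin{framed}
\noindent{\bf The $\W$-choice process:}\\
The $n$ bins start empty. Each round probes $d$ bins i.u.r., with replacement. A strategy then selects $w\in\W$ and adds $w_l$ to the bin of probe $l$, for $l=1,\ldots,d$.
\end{framed}
Let $\Gap(T)$ be the maximum load after $T$ rounds minus $kT/n$. A strategy may be randomized and may know $T$ and the entire past, but not future probes. \emph{Greedy} is the strategy that lexicographically minimizes the decreasingly sorted load vector in each round. It needs only the loads of the probed bins. We write w.h.p.\ for probability $1-O(n^{-1/4})$.

A menu is \emph{admissible} if for every $l$ it contains a vector with $w_l=0$. An admissible menu is \emph{regular} if it is closed under permuting coordinates, and either contains $(k,0,\ldots,0)$ or omits $(k/d,\ldots,k/d)$. For an admissible menu, define
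\begin{equation}
\kappa(\W)=\max_{p}\ \min_{w\in\W}\ \max_{1\leq l\leq d}\ \frac{w_l}{\ln(1/p_l)},\qquad \Lambda(\W)=e^{k/\kappa(\W)}. \label{eq:kappa}
\end{equation}
Here $p$ ranges over the probability vectors with all $p_l<1$, and a term with $p_l=0$ is zero.

\begin{theorem}\label{thm:1}
Fix $k$, $d$ and an admissible menu $\W$. The following hold, with constants depending only on $\W$.
\begin{enumerate}[(i)]
\item For every strategy and every $T\geq n/k$, w.h.p.\ $\Gap(T)\geq\kappa(\W)\ln\ln n-O(1)$.
\item There is a strategy such that, for every $T$, w.h.p.\ $\Gap(T)\leq\kappa(\W)\ln\ln n+O(1)$. If $\W$ is regular, Greedy is such a strategy.
\end{enumerate}
\end{theorem}

Measured in jobs, the optimal gap is thus $\ln\ln n/\ln\Lambda\pm O(1)$. A \emph{cut} is a vector $a$ with $a_1\geq\cdots\geq a_k\geq0$ and sum $k$. The equal cut is denoted by $\one$. We study three kinds of menus, all of them regular.
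\begin{itemize}
\item $\Sep(a)$, for $k<d$: the pieces of $a$ go to $k$ different probes.
\item $\Stack(a)$, for $k\leq d$: the pieces of $a$ go to arbitrary probes.
\item $\Free$, for $k\leq d$: any vector with at most $k$ nonzero entries, that is, the job is cut after probing.
\end{itemize}
Greedy on $\Sep(\one)$ is $(k,d)$-choice, and Greedy on $\Stack(\one)$ is the modification suggested in \cite{Park}. Let $\lambda$ be the positive root of
\[
\lambda^2=(d-k+1)\lambda+k-1,
\]
so that $\sqrt d\leq\lambda\leq d$. Let $P_j=\sum_i\binom ji\binom{d-1}i i!$ be the number of matchings, of all sizes, of $K_{j,d-1}$.

\begin{theorem}\label{thm:2}
Let $k<d$ in (i), and $k\leq d$ in (ii)--(iv).
\begin{enumerate}[(i)]
\item $\kappa(\Sep(a))=\max_j a_j/\ln(d-j+1)$. Hence $\Lambda(\Sep(\one))=(d-k+1)^k$, while
\[
\max_a\Lambda(\Sep(a))=d(d-1)\cdots(d-k+1).
\]
The maximum is attained only when $a_j$ is proportional to $\ln(d-j+1)$.
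\item $\max_a\Lambda(\Stack(a))=P_k$, attained only when $a_j$ is proportional to $\ln(P_j/P_{j-1})$.
\item $\Lambda(\Stack(\one))=\lambda^k$.
\item $\Lambda(\Free)=d^k$.
\end{enumerate}
\end{theorem}

Nothing is gained by changing the cut over time.

\begin{corollary}\label{cor:1}
Fix $k$ and $d$, and let $T\geq n/k$. Suppose that the cut of each round may depend on the past, but must be chosen before the probes of that round. Then the optimal gap is w.h.p.\ $k\ln\ln n/\ln\Lambda\pm O(1)$. Here $\Lambda=d!/(d-k)!$ if $k<d$ and the pieces go to different probes, and $\Lambda=P_k$ if $k\leq d$ and they may share probes.
\end{corollary}

For the two water-filling menus, $k$ and $d$ may grow with $n$.

\begin{theorem}\label{thm:3}
Let $1\leq k\leq d\leq n$, $d\geq2$ and $T\geq n/k$. With absolute constants, Greedy satisfies w.h.p.
\[
\Gap(T)=\frac{\ln\ln n}{\ln\lambda}\pm O(1)\ \text{ on }\Stack(\one),\qquad
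\Gap(T)=\frac{\ln\ln n}{\ln d}\pm O(1)\ \text{ on }\Free.
\]
The lower bounds hold for every strategy on the same menu.
\end{theorem}

Theorem~\ref{thm:3} confirms Park's suggestion and gives its exact range. The term in $d_k$ disappears, and for every $k\leq d$ the maximum load with $n$ balls is bounded if and only if $\ln d=\Omega(\ln\ln n)$. The theorem also shows that probes can be shared almost for free if the job is cut afterwards. With $d$ probes in total, the $k$ pieces achieve, up to $O(1)$, the gap of unit balls that have $d$ probes each.

\subsection{Numerical Values}
Table~\ref{tab} evaluates Theorem~\ref{thm:2}. When $d=k+1$, the coefficient $\kappa$ of $(k,d)$-choice is $1/\ln2$ for every $k$, while the logarithmic cut has $\kappa=k/\ln((k+1)!)$, which tends to $0$ as $k$ grows. For large $d$, most of this gain can also be had by using somewhat fewer equal pieces. By uniqueness, however, no number $k'\leq k$ of equal pieces is optimal when $k\geq2$. For $k=d$, the value $P_d$ exceeds V\"ocking's value $\phi_d^d$ for uncut jobs, since $3>\phi_2^2$ and $P_d\geq2^d$ for $d\geq3$.

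\begin{table}[ht]
\centering
\caption{The base $\Lambda$. A larger base means a smaller gap.}\label{tab}
\medskip
\begin{tabular}{|c|r|r|r|r|r|}
\hline
$(k,d)$ & $\Sep(\one)$ & best $\Sep(a)$ & $\Stack(\one)$ & best $\Stack(a)$ & $\Free$\\
\hline
$(2,2)$ & -- & -- & $2.62$ & $3$ & $4$\\
$(2,3)$ & $4$ & $6$ & $5.83$ & $7$ & $9$\\
$(3,3)$ & -- & -- & $8$ & $13$ & $27$\\
$(3,4)$ & $8$ & $24$ & $20.39$ & $34$ & $64$\\
$(4,5)$ & $16$ & $120$ & $81$ & $209$ & $625$\\
\hline
\end{tabular}
\end{table}

\subsection{Applications}
A storage system that uses $(k,d)$-choice can adopt the logarithmic cut without sending more messages. The sizes are fixed once, and the $j$th largest chunk goes to the $j$th lightest probe.

Theorem~\ref{thm:1} also covers requests for which only certain $k$-subsets of the $d$ random servers are acceptable, each chosen server receiving one unit. Let $\tau$ be the smallest size of a set that meets every acceptable subset. If $\tau\geq2$, then $\kappa=1/\ln\tau$ (see Section~\ref{sec:key}). For the information sets of a linear $[d,k]$ code, $\tau$ is the minimum distance of the code. The quantity $d-k+1$ in Park's theorem is therefore the Singleton bound.

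\section{Model, Notations, and Definitions}\label{sec:model}
\subsection{Notations}
A bin, or a probe of that bin, is \emph{above} $h$ if its load exceeds $h$. A round \emph{raises} a bin if it adds positive weight to it. We assume throughout that $n$ is sufficiently large.
\begin{itemize}
\item $B_i(t)$ is the load of bin $i$ after $t$ rounds.
\item $\nu_h(t)$ is the fraction of bins above $h$ after $t$ rounds. It is nondecreasing in $t$.
\item $X_1,\ldots,X_d$ are the loads of the probed bins at the start of the current round. Given the past, they are independent and identically distributed.
\item $\Gamma_\alpha(t)=\sum_i\cosh(\alpha(B_i(t)-kt/n))$.
\end{itemize}

\subsection{Definitions}
\begin{definition}
A \emph{barrier} for $\W$ consists of a set $I\subseteq\{1,\ldots,d\}$ with $|I|\geq2$ and numbers $s_l\geq0$, $l\in I$, such that every $w\in\W$ has $w_l\geq s_l$ for some $l\in I$. For $\theta>0$, its \emph{$\theta$-weight} is $\sum_{l\in I}e^{-\theta s_l}$.
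\end{definition}

\begin{definition}
A process is \emph{balanced}, with constants $\alpha,C>0$, if $\Pr(\Gamma_\alpha(t)>Cn)\leq C/n$ for all $t$.
\end{definition}

The next strategy is needed only for menus that are not regular. An admissible menu contains two different vectors $w',w''$. Put $v=w'-w''$, and number the probes so that $v_1>0>v_2$.

\begin{definition}
Fix $\eta\in(0,1)$, and call the $\lfloor\eta n\rfloor$ heaviest bins \emph{top} bins, with ties broken by index. The strategy \emph{Guarded} acts as follows.
\begin{enumerate}[(a)]
\item If no probe is top, it uses the \emph{default rule}: $w'$ if $X_1<X_2$, $w''$ if $X_1>X_2$, and a fair coin if $X_1=X_2$.
\item If exactly one probe is top, it uses a vector that vanishes at that probe.
\item If at least two probes are top, it acts as Greedy.
\end{enumerate}
\end{definition}

\section{Key Properties of Menus and Cuts}\label{sec:key}
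The first lemma gives certificates for both bounds on $\kappa$.

\begin{lemma}\label{lem:dual}
Let $\W$ be admissible. The maximum in (\ref{eq:kappa}) is attained, and $0<\kappa<\infty$. For $\theta>0$:
\begin{enumerate}[(a)]
\item $\kappa\leq1/\theta$ if and only if for every $p$ there is $w\in\W$ with $p_le^{\theta w_l}\leq1$ for all $l$.
\item $\kappa\geq1/\theta$ if and only if some barrier has $\theta$-weight at most $1$. If the weight is less than $1$, then $\kappa>1/\theta$.
\end{enumerate}
\end{lemma}

As an example, take a family of acceptable $k$-subsets and $\theta=\ln\tau$. A smallest set meeting all of them, with $s_l=1$, is a barrier of weight $1$. Conversely, fewer than $\tau$ coordinates have $p_l>1/\tau$, so some acceptable subset avoids them. Hence $\kappa=1/\ln\tau$.

\begin{lemma}\label{lem:greedy}
Consider one round on an admissible menu, and let $\theta=1/\kappa$.
\begin{enumerate}[(a)]
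\item If some vector of the menu raises no bin to a load above $h$, then neither does Greedy.
\item If the probed bins are distinct and Greedy raises a bin to load $x$, then
\begin{equation}
e^{\theta x}\leq e^{\theta X_1}+\cdots+e^{\theta X_d}. \label{eq:soft}
\end{equation}
\end{enumerate}
\end{lemma}

The next two lemmas concern the matching numbers. For $j\geq1$, put
\[
y_j=P_j/P_{j-1},\qquad g_j=j/y_j,\qquad \gamma_j=g_j-g_{j-1},\qquad\text{where } g_0=0.
\]

\begin{lemma}\label{lem:seq}
The following hold.
\begin{enumerate}[(a)]
\item $y_j=d-j+1+g_{j-1}$. Hence $P_j=(d-j+1)P_{j-1}+(j-1)P_{j-2}$ and $y_j-y_{j+1}=1-\gamma_j$.
\item $0<\gamma_j\leq1-1/y_j$ for $j\leq d-1$. In particular, $y_1>\cdots>y_d>1$.
\item $\gamma_j\leq1/2$ for $j\leq d-2$, and $\gamma_{d-2}+\gamma_{d-1}\leq1$ if $d\geq3$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pack}
Let $k\leq d$, and let $(p_1,\ldots,p_d)$ be a probability vector. Then $\{1,\ldots,k\}$ can be partitioned into possibly empty sets $A_1,\ldots,A_d$ such that $p_l\prod_{j\in A_l}y_j\leq1$ for all $l$.
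\end{lemma}

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:cuts}
Each part applies both halves of Lemma~\ref{lem:dual}.

{\bf Part (i):} Any $d-j+1$ probes receive one of the $j$ largest pieces, so they form a barrier with $s_l=a_j$. This gives $\kappa\geq a_j/\ln(d-j+1)$. Conversely, suppose that $\theta a_j\leq\ln(d-j+1)$ for all $j$. The $j$th smallest entry of $p$ is at most $1/(d-j+1)$, and sending piece $j$ there gives $p_le^{\theta w_l}\leq1$ for all $l$. This proves the formula for $\kappa$. Summing $a_j\leq\kappa\ln(d-j+1)$ over $j$ gives the maximum of $\Lambda$ and the case of equality.

{\bf Part (ii):} For $j\leq k$, either one of the $j$ largest pieces goes to a probe $l\geq j$, or two of them share a probe $l<j$. We therefore have the barrier
\begin{equation}
s_l=a_{j-1}+a_j\quad(l<j),\qquad s_l=a_j\quad(j\leq l\leq d). \label{eq:barrier}
\end{equation}
Let $\theta=(\ln P_k)/k$ and $Q_j=e^{\theta(a_1+\cdots+a_j)}$, so that $Q_0=P_0=1$ and $Q_k=P_k$. The $\theta$-weight of (\ref{eq:barrier}) is
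\[
\omega_j=\frac{(d-j+1)Q_{j-1}+(j-1)Q_{j-2}}{Q_j},
\]
where the second term is absent for $j=1$. Suppose that all $\omega_j\geq1$. By Lemma~\ref{lem:seq}(a) and induction, $Q_j\leq P_j$ for all $j$. A strict inequality would persist up to $j=k$, because the coefficients $d-j+1$ are positive. Thus $Q_j=P_j$ for all $j$, and $a$ is the vector $a^*$ given by $a_j^*=(\ln y_j)/\theta$.

Every cut other than $a^*$ therefore has a barrier of weight less than $1$, and so has $\Lambda<P_k$. The vector $a^*$ is a cut by Lemma~\ref{lem:seq}(b). Its barriers have weight $1$, so $\kappa\geq1/\theta$, and Lemma~\ref{lem:pack} gives $\kappa\leq1/\theta$.

{\bf Part (iii):} Let $\theta=\ln\lambda$. The barrier (\ref{eq:barrier}) with $j=k$ has weight $(d-k+1)/\lambda+(k-1)/\lambda^2=1$. Conversely, given $p$, probe $l$ has room for $c_l=\lfloor\log_\lambda(1/p_l)\rfloor$ unit pieces. If $\sum_lc_l\leq k-1$, Bernoulli's inequality gives the contradiction
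\[
\lambda=\sum_l\lambda p_l>\sum_l\lambda^{-c_l}\geq\sum_l\bigl(1-c_l(1-1/\lambda)\bigr)\geq d-(k-1)(1-1/\lambda)=\lambda.
\]

{\bf Part (iv):} Let $\theta=\ln d$. Some piece has weight at least $1$, so $s_1=\cdots=s_d=1$ is a barrier of weight $1$. Conversely, the $k$ smallest entries of $p$ have mean at most $1/d$, and hence product at most $d^{-k}$. Their capacities $\log_d(1/p_l)$ thus add up to at least $k$. \qed

\section{Upper Bound Analysis}\label{sec:up}
We first find a level $L$, a constant above the final average, that few bins exceed. We then bound the distance from $L$ to the maximum load.

\subsection{A Base Level}
\begin{lemma}\label{lem:bal}
The following processes are balanced:
\begin{enumerate}[(a)]
\item Greedy on a fixed regular menu;
\item Guarded on a fixed admissible menu, if $\eta$ is a sufficiently small constant;
\item Greedy on $\Stack(\one)$ and on $\Free$, with absolute constants for all $k\leq d\leq n$.
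\end{enumerate}
\end{lemma}

Fix $T$ and let $t_0=\max\{0,T-\lceil(n/k)\ln^2n\rceil\}$. We consider only rounds $t_0+1,\ldots,T$, of which there are at most $2n\ln^2n$.

\begin{lemma}\label{lem:base}
Consider a balanced process with $k\leq n$, and a constant $\delta\in(0,1)$. There is a deterministic level $L=kT/n+O(1)$ such that w.h.p.\ $\nu_L(t_0)=0$ and
\begin{equation}
\nu_L(t)\leq\delta_t:=\delta e^{-\alpha k(T-t)/n}\qquad(t_0\leq t\leq T). \label{eq:base}
\end{equation}
The implied constants depend only on $\alpha$, $C$ and $\delta$.
\end{lemma}

\subsection{From the Base Level to the Maximum Load}
\begin{theorem}\label{thm:up}
Let $k,d\leq\ln^2n$, let $2\leq q\leq d$ be an integer, and let $\theta,b,\eta>0$. Consider a balanced process in which the following hold in every round, for every $h$ with $\nu_h\leq\eta$ at the start of the round.
\begin{enumerate}
\item[(U1)] If the probed bins are distinct and a bin is raised to a load $x>h+b$, then at least $q$ probes are above $h$, and (\ref{eq:soft}) holds.
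\item[(U2)] If exactly $d-1$ distinct bins are probed and a bin is raised to a load above $h+b$, then some probe is above $h$.
\end{enumerate}
Then w.h.p.\ $\Gap(T)\leq\theta^{-1}\ln\ln n+3b+O(1)$. The implied constants depend only on $\alpha$, $C$, $\eta$ and an upper bound on $d/q$.
\end{theorem}

\begin{proof}
Let $A=16^{d/q}$. Apply Lemma~\ref{lem:base} with $\delta=\min\{\eta,1/(8A),\alpha/(32A^2)\}$, and define
\[
F(x)=\min\left\{\sqrt n,\ \exp\bigl(e^{\theta(x-L-b)}\bigr)\right\},\qquad
\Psi(t)=\frac1n\sum_{i:\,B_i(t)>L+b}F(B_i(t)).
\]
We have $F\geq1$, and $F(x)\leq e$ for $x\leq L+b$. The purpose of $F$ is that (\ref{eq:soft}) implies $F(x)\leq\prod_lF(X_l)$, a product of independent factors. Each increment of $\Psi$ lies in $[0,d/\sqrt n]$. Let $D(t)$ be the conditional expectation of $\Psi(t+1)-\Psi(t)$ given the first $t$ rounds.

{\bf Part A:} We bound $D(t)$. Put $Y(t)=\Psi(t)+e\nu_L(t)$, and suppose that $AY(t)\leq1$ and $\nu_L(t)\leq\eta$. Given the past, we then have
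\[
\E F(X_l)\leq e+\Psi(t)\leq4,\qquad \E[F(X_l)\,1\{X_l>L\}]\leq Y(t).
\]
By (U1), a round with distinct bins changes $\Psi$ only if $q$ probes are above $L$, and then by at most $\frac dn\prod_lF(X_l)$. A repeated bin occurs with probability at most $d^2/n$. Since $d\binom dq4^{d-q}\leq16^d=A^q$,
\begin{equation}
D(t)\leq\frac dn\binom dq4^{d-q}Y(t)^q+\frac{d^3}{n^{3/2}}\leq\frac{(AY(t))^2}n+\frac{d^3}{n^{3/2}}. \label{eq:D}
\end{equation}

{\bf Part B:} We show that w.h.p.\ $\Psi(T)\leq1$. Since $e^z\leq1+2z$ on $[0,1]$, the sequence
\[
\exp\Bigl(\frac{\sqrt n}d\Bigl(\Psi(t)-\Psi(t_0)-2\sum_{t_0\leq r<t}D(r)\Bigr)\Bigr)
\]
is a supermartingale. By the maximal inequality, with probability at least $1-1/n$,
\begin{equation}
\Psi(t)\leq\Psi(t_0)+2\sum_{t_0\leq r<t}D(r)+\frac{d\ln n}{\sqrt n}\qquad(t_0\leq t\leq T). \label{eq:mart}
\end{equation}
Assume (\ref{eq:mart}) and the event of Lemma~\ref{lem:base}, so that $\Psi(t_0)=0$. With $\epsilon=n^{-1/3}$, we claim that $\Psi(t)\leq\delta_t+2\epsilon$ for $t_0\leq t\leq T$. If this holds for all $r<t$, then $Y(r)\leq4\delta_r+2\epsilon\leq1/A$, and (\ref{eq:D}) applies at each such $r$. Moreover $\sum_{r<t}\delta_r^2\leq n\delta_t^2/(2\alpha)$. Therefore
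\[
\Psi(t)\leq\frac{2A^2}n\sum_{t_0\leq r<t}(32\delta_r^2+8\epsilon^2)+\epsilon
\leq\frac{32A^2}\alpha\delta_t^2+32A^2\epsilon^2\ln^2n+\epsilon\leq\delta_t+2\epsilon.
\]
This proves the claim, and so $\Psi(T)\leq1$. Put $L_1=L+b+\theta^{-1}\ln\ln n$. Since $F=\sqrt n$ above $L_1$, we obtain $\nu_{L_1}(T)\leq n^{-1/2}$.

{\bf Part C:} We show that w.h.p.\ no bin is above $L_1+2b$. Consider the rounds that start with $\nu_{L_1}\leq n^{-1/2}$. By Part B, w.h.p.\ these are all the rounds. Such a round probes at most $d-2$ distinct bins with probability at most $d^4/n^2$. It has both a repeated bin and a probe above $L_1$ with probability at most $d^3n^{-3/2}$. By a union bound, w.h.p.\ neither event ever occurs.

By (U1) and (U2), a bin can then be raised above $L_1+b$ only in a round with distinct bins, two of them above $L_1$. The expected number of these rounds is at most $2d^2\ln^2n$. By Markov's inequality, w.h.p.\ there are at most $n^{1/3}/d$ of them, so $\nu_{L_1+b}(T)\leq n^{-2/3}$.

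Finally, a round that starts with $\nu_{L_1+b}\leq n^{-2/3}$ has two probes above $L_1+b$ with probability at most $d^2n^{-4/3}$. W.h.p.\ this never happens. By (U1), no bin is raised above $L_1+2b$.
\end{proof}

\subsection{The Upper Bounds of Theorems~\ref{thm:1} and~\ref{thm:3}}
All the processes concerned are balanced by Lemma~\ref{lem:bal}.

For Theorem~\ref{thm:1}(ii), apply Theorem~\ref{thm:up} with $\theta=1/\kappa$, $q=2$ and $b=k$. Condition (U2) is immediate. If at most one probe is above $h$, admissibility gives a vector that raises no bin to a load above $h+k$. Lemma~\ref{lem:greedy} then yields (U1) for Greedy. For Guarded, every bin above $h$ is top when $\nu_h\leq\eta$. So Guarded can raise a bin to a load above $h+k$ only when it acts as Greedy, and (U1) holds again.

For Theorem~\ref{thm:3}, suppose that $z\geq1$ distinct probed bins have load at most $h$. Both menus allow $k$ unit pieces to be spread evenly over these bins. By Lemma~\ref{lem:greedy}(a),
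\begin{equation}
\text{Greedy raises no bin to a load above }h+\lceil k/z\rceil. \label{eq:spread}
\end{equation}
If $d\leq\ln^2n$, then (\ref{eq:spread}) and Lemma~\ref{lem:greedy}(b) give (U1) and (U2) with $q=\lfloor d/2\rfloor+1$, $b=2$ and $\eta=1$. By Theorem~\ref{thm:2}, $\theta$ is $\ln\lambda$ for $\Stack(\one)$ and $\ln d$ for $\Free$. Theorem~\ref{thm:up} applies with absolute constants.

If $d>\ln^2n$, apply Lemma~\ref{lem:base} with $\delta=1/4$. In a round that starts with $\nu_L\leq1/4$, reveal the probes one by one. Until $d/4\leq n/4$ distinct bins of load at most $L$ have been found, each probe finds a new one with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ are found with probability at most $e^{-d/8}$. A union bound and (\ref{eq:spread}) show that w.h.p.\ no bin is above $L+4$, so $\Gap(T)=O(1)$. \qed

\section{Lower Bound on the Gap}\label{sec:lo}
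\begin{theorem}\label{thm:lo}
Fix $c_0\in(0,1]$. Let $k,d\leq\ln^2n$, $0<\sigma\leq S$, $\theta\geq c_0$ and $\theta\sigma\geq c_0$. Suppose that before the probes of each round, a barrier is determined for the vectors available in that round, with $\theta$-weight at most $1$ and all $s_l\in[\sigma,S]$. Then for $T\geq n/k$, w.h.p.
\[
\Gap(T)\geq\frac{\ln\ln n-\ln(d+\ln k)}\theta-S-O(1),
\]
where the implied constants depend only on $c_0$.
\end{theorem}

\begin{proof}
{\bf Part A:} We choose a starting level. Condition on the first $T-\lfloor n/k\rfloor$ rounds, and let $\mu\geq kT/n-1$ be the average load at that time. Then
\[
1\leq\frac1n\sum_i(B_i-\mu+1)^+\leq\sum_{j\geq0}\frac{|\{i:B_i\geq\mu-1+j\}|}n.
\]
So for some integer $j\geq0$, at least $2^{-j-1}n$ bins have load at least $\mu-1+j$. For a large constant $C_0=C_0(c_0)$, put
\begin{align*}
H&=\mu-1+j-S, & K&=C_0(j+1)(d+\ln k),\\
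f(u)&=K(2e^{\theta u}-e^{\theta u/2}), & u^*&=\frac1\theta\ln\frac{\ln n}{4K}.
\end{align*}
It suffices to find a bin of load at least $H+u^*$, because $j-\theta^{-1}\ln(j+1)$ is bounded below in terms of $c_0$. If $u^*\leq S$, such a bin exists already. Assume that $u^*>S$. On $[0,u^*]$, the function $f$ is increasing and satisfies $K\leq f\leq\frac12\ln n$.

{\bf Part B:} We compare $f$ with a barrier of weight $\omega\leq1$. Note that $\sum_{l\in I}e^{-\theta s_l/2}\geq e^{\theta\sigma/2}\omega\geq(1+c_0/2)\omega$. For $i\geq1$ and $u\geq S+(i-1)\sigma\geq i\sigma$, it follows that
\begin{align}
f(u)-\sum_{l\in I}f(u-s_l)
&=Ke^{\theta u/2}\Bigl(2e^{\theta u/2}(1-\omega)-1+\sum_{l\in I}e^{-\theta s_l/2}\Bigr)\notag\\
&\geq Ke^{\theta u/2}\bigl(1-\omega+c_0\omega/2\bigr)
\ \geq\ \tfrac12c_0Ke^{c_0i/2}\ \geq\ \ln(2^{d+i+3}k), \label{eq:slack}
\end{align}
provided that $C_0$ is large enough.

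{\bf Part C:} We use $R=\lceil(u^*-S)/\sigma\rceil=O(\ln\ln n)$ consecutive phases. Phase $i$ has $\lfloor2^{-i}n/k\rfloor\geq2^{-i-1}n/k$ rounds, so all phases end by round $T$. Let $u_i=\min\{u^*,S+i\sigma\}$. Let $\mathcal E_i$ be the event that after phase $i$, for every $u\in[0,u_i]$, at least $ne^{-f(u)}$ bins have load at least $H+u$. By Part A, $\mathcal E_0$ holds.

Assume $\mathcal E_{i-1}$ and fix $u\in[u_{i-1},u_i]$. Call a bin \emph{high} if its load is at least $H+u$, and let $M=2ne^{-f(u)}\geq2\sqrt n$. Consider a round of phase $i$ that starts with fewer than $M$ high bins, and let $(I,s)$ be its barrier. For $l\in I$ we have $u-s_l\in[0,u_{i-1}]$. So the number of bins that have load at least $H+u-s_l$ and are not high is at least
\[
ne^{-f(u-s_l)}-M\geq\tfrac12ne^{-f(u-s_l)},
\]
where we used (\ref{eq:slack}). If every probe $l\in I$ hits such a bin, then every available vector creates a new high bin. By (\ref{eq:slack}), this has probability at least
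\[
2^{-d}\exp\Bigl(-\sum_{l\in I}f(u-s_l)\Bigr)\geq2^{i+3}ke^{-f(u)}.
\]

Call a round a success if it creates a new high bin or starts with at least $M$ of them. The number of successes in phase $i$ dominates a binomial variable of mean at least $2M$. By the Chernoff bound, the phase ends with at least $M$ high bins, except with probability $e^{-M/4}$.

Apply this to $O(\ln n)$ points of $[u_{i-1},u_i]$, including both ends, chosen so that $f$ grows by at most $\ln2$ between neighbors. The factor $2$ in $M$ covers the values in between, and $\mathcal E_i$ follows. By a union bound, $\mathcal E_R$ holds w.h.p., and some bin has load at least $H+u^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}(i)]
Take $\theta=1/\kappa$ and the barrier given by Lemma~\ref{lem:dual}(b). Its entries are positive, because $|I|\geq2$ and its weight is at most $1$. Theorem~\ref{thm:lo} applies.
\end{proof}

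\begin{proof}[Proof of Corollary~\ref{cor:1}]
The upper bounds follow from Theorems~\ref{thm:1} and~\ref{thm:2}. For the lower bounds, let $\theta=(\ln\Lambda)/k$. By Section~\ref{sec:cuts}, every cut has a barrier of $\theta$-weight at most $1$ with all $s_l\leq k$. Since $|I|\geq2$, each entry satisfies $e^{-\theta s_l}\leq1-e^{-\theta k}$. Thus one value $\sigma>0$ serves for all cuts, and Theorem~\ref{thm:lo} applies with $S=k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:3}]
Let $\theta$ be $\ln\lambda$ or $\ln d$, so that $\theta\geq\frac12\ln d$. If $d>\ln^2n$, the bounds follow from $\Gap(T)\geq0$. Otherwise apply Theorem~\ref{thm:lo} to the barriers in Parts (iii) and (iv) of Section~\ref{sec:cuts}, with $\sigma=1$ and $S=2$. The term $\theta^{-1}\ln(d+\ln k)$ is bounded by an absolute constant.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}
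\subsection{Proof of Lemma~\ref{lem:dual}}
By compactness of $\W$, the function of $p$ maximized in (\ref{eq:kappa}) is continuous on the simplex without its vertices. It is positive at the center. It tends to $0$ as $p_l\to1$, as one sees by choosing $w$ with $w_l=0$. So the maximum is attained, and it is positive and finite. Part (a) restates the definition.

For (b), given a barrier of weight $\omega\leq1$, take $p_l=e^{-\theta s_l}/\omega$ on $I$ and $p_l=0$ elsewhere. Every $w$ has some $l\in I$ with $w_l\geq s_l\geq\theta^{-1}\ln(1/p_l)$, so $\kappa\geq1/\theta$. If $\omega<1$, the same argument works with a slightly smaller $\theta$. Conversely, a maximizer $p$ gives the barrier $s_l=\kappa\ln(1/p_l)$ on its support. Its weight $\sum_lp_l^{\theta\kappa}$ is at most $1$ when $\theta\kappa\geq1$.

\subsection{Proof of Lemma~\ref{lem:greedy}}
Suppose that $r$ bins are above $h$ before the round. A vector that raises no bin to a load above $h$ leaves the $r$ largest loads unchanged and keeps all other loads at most $h$. Any other vector increases one of these $r$ loads or creates a further load above $h$, so its outcome is lexicographically larger. This proves (a).

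For (b), define $h$ by $e^{\theta h}=\sum_le^{\theta X_l}$, and let $p_l=e^{\theta(X_l-h)}$. Lemma~\ref{lem:dual}(a) gives $w$ with $X_l+w_l\leq h$ for all $l$. Now apply (a).

\subsection{Proof of Lemma~\ref{lem:seq}}
Let $P(j,m)$ count the matchings of $K_{j,m}$. In a uniformly random matching, the expected number of unmatched vertices on the side of size $j$ is $g(j,m)=jP(j-1,m)/P(j,m)$, with $g(0,m)=0$. On the other side it is $g(j,m)+m-j$. A newly added vertex is either unmatched or joined to an unmatched vertex opposite it. Hence
\begin{equation}
\frac{P(j+1,m)}{P(j,m)}=1+m-j+g(j,m),\qquad\frac{P(j,m+1)}{P(j,m)}=1+g(j,m). \label{eq:match}
\end{equation}
The first identity with $m=d-1$ is (a).

For (b), we have $\gamma_1=1/d\leq1-1/y_1$. For $2\leq j\leq d-1$,
\begin{equation}
y_j\gamma_j=1+g_{j-1}(y_{j-1}-y_j)=1+g_{j-1}(1-\gamma_{j-1}), \label{eq:gamma}
\end{equation}
and $g_{j-1}\leq y_j-2$ by (a). So $0<\gamma_{j-1}<1$ implies $0<y_j\gamma_j\leq y_j-1$.

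For (c), we show by induction on $j$ that, for every integer $t\geq1$,
\begin{equation}
g\cdot(g+t+3/2)\leq j,\qquad\text{where }g=g(j,j+t). \label{eq:diag}
\end{equation}
This is trivial for $j=0$. For $j\geq1$, put $m=j+t$, $v=1+g(j-1,m-1)$ and $y=j/g$. The identity $P(j,m)=P(j-1,m)+mP(j-1,m-1)$ and (\ref{eq:match}) give $y=1+m/v$. The induction hypothesis $(v-1)(v+t+1/2)\leq j-1$ rearranges to $m\geq v(v+t-1/2)+1/2$. Thus $y=v+t+1/2+\xi$ with $\xi\geq1/(2v)$. Since $j=v(y-1)-t$,
\[
g=v-\frac{v+t}y=v-1+\frac{1/2+\xi}y\leq v-1+\xi=y-t-\frac32.
\]
The inequality holds because $\xi(y-1)\geq\xi v\geq1/2$. As $y=j/g$, this proves (\ref{eq:diag}).

For $j\leq d-2$, take $t=d-1-j$. Then $1-\gamma_j=y_j-y_{j+1}=j/g_j-(1+t+g_j)\geq1/2$. Finally, for $d\geq3$ we have $g_{d-2}=y_{d-1}-2$. By (\ref{eq:gamma}) and $\gamma_{d-2}\leq1/2$,
\[
y_{d-1}\gamma_{d-1}=1+(y_{d-1}-2)(1-\gamma_{d-2})\leq y_{d-1}(1-\gamma_{d-2}).
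\]

\subsection{Proof of Lemma~\ref{lem:pack}}
Say that position $l$ \emph{can hold} a set $A$ of pieces if $p_l\prod_{j\in A}y_j\leq1$. We use induction on $k$. The case $k=1$ holds because $y_1=d$. Let $2\leq k\leq d$, take a packing of pieces $1,\ldots,k-1$, and suppose that pieces $1,\ldots,k$ cannot be packed.

Let $n_l$ be the number of pieces at position $l$, and call $p_ly_k+n_l-1$ the \emph{value} of the position. By Lemma~\ref{lem:seq}(a), the values add up to
\[
y_k+k-1-d=g_{k-1}.
\]
There is an empty position, and every empty position has positive value, because it cannot hold piece $k$. We reach a contradiction by showing that the nonempty positions have total value at least $g_{k-1}$.

Call a piece \emph{single} if it is alone at its position. Let $j_1<\cdots<j_s$ be the single pieces, at positions $l_1,\ldots,l_s$. Since $y_j$ is decreasing, we may exchange single pieces so that $p_{l_1}\leq\cdots\leq p_{l_s}$. If $s=0$, put $J=0$. Otherwise, let $r$ be the least index such that $r=s$ or $l_{r+1}$ cannot hold piece $j_r$, and put $J=j_r$.

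When $s>0$, we could remove piece $J$ and move piece $j_i$ to $l_{i+1}$ for every $i<r$. This would empty $l_1$. So $l_1$ cannot hold $\{J,k\}$, or else all $k$ pieces could be packed. Together with the choice of $r$, this gives
\begin{equation}
p_{l_i}y_k>\frac1{y_J}\quad(i\leq r),\qquad p_{l_i}y_k>\frac{y_k}{y_J}\quad(i>r). \label{eq:single}
\end{equation}

Call pieces $1,\ldots,J$ \emph{large}, and the other $N=k-1-J$ pieces \emph{small}. Charge $1/y_J$ to each large piece, and $\bar\gamma=(g_{k-1}-g_J)/N$ to each small piece. The charges add up to $g_{k-1}$. It remains to show that the value of each nonempty position covers the charges of its pieces.

\emph{A large single piece.} This is the first inequality of (\ref{eq:single}).

\emph{A small single piece.} Here $J,N\geq1$. By Lemma~\ref{lem:seq}, $y_J\leq y_{k-1}+N$. Also $y_k\geq1+g_{k-1}$, because $k\leq d$. Hence
\[
Ny_J\bar\gamma=y_Jg_{k-1}-J\leq(y_{k-1}+N)g_{k-1}-J=N(1+g_{k-1})\leq Ny_k,
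\]
and the second inequality of (\ref{eq:single}) applies.

\emph{A position with $n_l\geq2$.} Its value is at least $n_l-1\geq n_l/2$. Each large piece is charged at most $1/2$, since $y_J\geq d-J+1\geq2$. If $N\geq2$, then $\bar\gamma$ is the mean of $\gamma_{J+1},\ldots,\gamma_{k-1}$, which is at most $1/2$ by Lemma~\ref{lem:seq}(c). The remaining case is that $N=1$ and the position contains the small piece. Then $J\geq1$, and $\bar\gamma=\gamma_{k-1}\leq1-1/y_J$ by Lemma~\ref{lem:seq}(b). The total charge is at most $1+(n_l-2)/y_J\leq n_l-1$.

\subsection{Proof of Lemma~\ref{lem:bal}}
Fix the load vector at the start of a round. Expectations refer to this round. Let $Y_l$ be $\alpha$ times the difference between $X_l$ and the average load. Put $Z_l=\sinh Y_l$ and $G=\Gamma_\alpha/n=\E\cosh Y_1$.

{\bf Step 1:} We show that
\begin{equation}
3\,\E|Z_1-Z_2|\geq\E|Z_1|\geq G-1. \label{eq:median}
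\end{equation}
Let $\mu$ be a median of $Y_1$. By symmetry, we may assume that $\mu\geq0$. A median minimizes the mean absolute deviation, so $\Delta:=\E|Z_1-\sinh\mu|\leq\E|Z_1-Z_2|$. If $\mu>0$, then
\[
\sinh\mu-\sinh y\geq(\mu-y)\frac{\sinh\mu}{2\mu}\qquad(y\leq\mu).
\]
For $-\mu\leq y\leq0$ this is clear, and otherwise it holds because $(\sinh y)/y$ increases with $|y|$. Since $\E Y_1=0$, we have $\E(\mu-Y_1)^+\geq\mu$. Hence $\sinh\mu\leq2\Delta$ and $\E|Z_1|\leq3\Delta$. The second inequality of (\ref{eq:median}) follows from $|\sinh y|\geq\cosh y-1$.

{\bf Step 2:} In cases (a) and (b), we find a constant $c\in(0,1]$ such that, for all small $\alpha$, the selected vector $w$ satisfies
\begin{equation}
\E\sum_l(w_l-k/d)Z_l\leq-cG+1. \label{eq:first}
\end{equation}

\emph{Case (a).} Let $\tilde w$ be the vector that Greedy would select for distinct bins with loads $X_1,\ldots,X_d$. We have $w=\tilde w$ unless a bin is repeated. Given any one probe, a repetition has probability at most $d^2/n$. Replacing $w$ by $\tilde w$ therefore changes the left side of (\ref{eq:first}) by $O(G/n)$.

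If $X_l>X_{l'}$, then $\tilde w_l\leq\tilde w_{l'}$, since otherwise exchanging the two entries would improve the outcome. So the smallest entry of $\tilde w$ occurs at a heaviest probe, and the largest at a lightest probe.

There is a constant $\epsilon\in(0,1]$ such that these two entries differ by at least $\epsilon$ whenever $|X_1-X_2|>k$. If the menu omits $(k/d,\ldots,k/d)$, this follows from compactness. If it contains $(k,0,\ldots,0)$, then Lemma~\ref{lem:greedy}(a) shows that a heaviest probe receives $0$, while some probe receives at least $k/d$. Consequently,
\[
\sum_l(\tilde w_l-k/d)Z_l=\frac1d\sum_{l<l'}(\tilde w_l-\tilde w_{l'})(Z_l-Z_{l'})\leq-\frac\epsilon d|Z_1-Z_2|\,1\{|X_1-X_2|>k\}.
\]
By the mean value theorem, the event $|X_1-X_2|\leq k$ contributes at most $2\alpha kG$ to $\E|Z_1-Z_2|$. For small $\alpha$, (\ref{eq:median}) now gives (\ref{eq:first}).

\emph{Case (b).} If the default rule were always used, then by the symmetry of probes $1$ and $2$ the left side of (\ref{eq:first}) would be
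\[
-\frac{v_1-v_2}4\,\E|Z_1-Z_2|\leq-\frac{v_1-v_2}{12}\,\E|Z_1|.
\]
Departing from the default rule increases $\sum_lw_lZ_l$ by at most
\[
2k\sum_l|Z_l|\,1\{\text{some probe other than $l$ is top}\}.
\]
This is clear when at least two probes are top. Suppose that only probe $l$ is top. Then $w_l$ drops to zero, and $Z_l\geq Z_{l'}$ for any other probe $l'$. So the term of probe $l$ increases by at most $k|Z_{l'}|$, and the bound holds again. By independence, its expectation is at most $2kd^2\eta\,\E|Z_1|$. A small $\eta$ gives (\ref{eq:first}).

{\bf Step 3:} We deduce (a) and (b). A prime denotes the value after the round. The load of a bin, relative to the average, changes by at most $k$, and the change has second moment $O(1/n)$. Taylor's formula and (\ref{eq:first}) give, for small $\alpha$,
\begin{equation}
\E\Gamma_\alpha'\leq\Gamma_\alpha+\alpha(1-cG)+O(\alpha^2G)\leq\rho\,\Gamma_\alpha+\alpha,\qquad\rho=1-\frac{c\alpha}{2n}. \label{eq:drift}
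\end{equation}
Fix $\alpha$ so small that (\ref{eq:drift}) also holds with $2\alpha$ in place of $\alpha$. We have $|\Gamma_\alpha'-\Gamma_\alpha|=O(G+\sum_l\cosh Y_l)$ and $\cosh^2y\leq\cosh2y$. Hence $\mathrm{Var}(\Gamma_\alpha')\leq C_1\Gamma_{2\alpha}/n$ for a constant $C_1$.

Let $U=\Gamma_\alpha-2n/c$, so that $\E U'\leq\rho U$. The function $(u^+)^2$ has a $2$-Lipschitz derivative, so
\[
\E\bigl((U')^+\bigr)^2\leq\bigl((\E U')^+\bigr)^2+\mathrm{Var}(U')\leq\rho(U^+)^2+C_1\Gamma_{2\alpha}/n.
\]
Put $C_2=2C_1/(c\alpha)$, $C_3=4C_2/c$ and $V=(U^+)^2+C_2\Gamma_{2\alpha}$. Adding $C_2$ times (\ref{eq:drift}) for $2\alpha$ yields
\begin{equation}
\E V'-C_3n\leq\rho\,(V-C_3n). \label{eq:V}
\end{equation}
Initially $V=C_2n\leq C_3n$, so the unconditional mean of $V$ never exceeds $C_3n$. Markov's inequality gives $\Pr(\Gamma_\alpha(t)>(2/c+1)n)\leq C_3/n$.

{\bf Step 4:} We prove (c). On $\Stack(\one)$, the outcome of Greedy is obtained by giving each unit in turn to a lightest probed bin. On $\Free$, it is obtained by water-filling the $k$ lightest distinct probed bins, or all of them if there are fewer. These outcomes minimize $\sum_i\varphi(B_i)$ over the menu for every convex $\varphi$. This is the standard exchange argument: it never hurts to move a piece to a lighter unused bin, or to even out two bins. So Greedy minimizes $V'$ over the menu.

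Write $k$ as a sum of $z=\max\{1,\lfloor k/2\rfloor\}\leq d/2$ numbers from $\{1,2,3\}$. For each number in turn, take a fresh pair of probes and add the number to the currently lighter of the two bins. The resulting vector lies in both menus. Each of the $z$ steps is a round of Greedy on one of the three regular menus $\{(j,0),(0,j)\}$, $j=1,2,3$. Each step therefore satisfies (\ref{eq:V}), with common absolute constants.

It follows that a round of Greedy on $\Stack(\one)$ or $\Free$ satisfies (\ref{eq:V}) with $\rho^z$ in place of $\rho$. We conclude as in Step 3.

\subsection{Proof of Lemma~\ref{lem:base}}
There are $O(\ln^2n)$ times of the form $T-i\lfloor n/k\rfloor$ in $[t_0,T]$. W.h.p.\ $\Gamma_\alpha\leq Cn$ at all of them. Let $L=kT/n+b_0$ with $b_0\geq0$. For $t\in[t_0,T]$, take the first such time $t'\geq t$. Then $k(t'-t)/n\leq1$, and
\[
\nu_L(t)\leq\nu_L(t')\leq2Ce^{-\alpha(L-kt'/n)}\leq2Ce^{-\alpha(b_0-1)}e^{-\alpha k(T-t)/n}.
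\]
A large constant $b_0$ gives (\ref{eq:base}). If $t_0=0$, all bins are empty at time $t_0$. Otherwise $\nu_L(t_0)\leq e^{-\alpha\ln^2n}<1/n$. In both cases $\nu_L(t_0)=0$.

\section{Conclusion and Future Work}\label{sec:con}
For a fixed admissible menu, the optimal gap is determined up to an additive constant by the one-round game (\ref{eq:kappa}). Solving this game gives the best way to cut a job before probing, and the exact cost of doing so compared with cutting afterwards.

Three questions are not settled here. First, our optimal cuts are for fixed $k$ and $d$. When $d$ grows with $n$, the additive term of Theorem~\ref{thm:1} may matter, and a different cut may be best. Second, Lemma~\ref{lem:pack} uses $k\leq d$, and we have not determined the best cut into more than $d$ stackable pieces. Third, our lower bounds assume uniform probes. It would be interesting to know the best cut when probes may be asymmetric, as in \cite{V}.

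\begin{thebibliography}{99}

\bibitem{ABKU}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal.
Balanced allocations.
{\em SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{BCSV}
P.~Berenbrink, A.~Czumaj, A.~Steger, and B.~V\"ocking.
Balanced allocations: The heavily loaded case.
{\em SIAM Journal on Computing}, 35(6):1350--1385, 2006.

\bibitem{BFHM}
P.~Berenbrink, T.~Friedetzky, Z.~Hu, and R.~Martin.
On weighted balls-into-bins games.
{\em Theoretical Computer Science}, 409(3):511--520, 2008.

\bibitem{EHM}
F.~Eberle, R.~Hoeksma, N.~Megow, L.~N\"olke, K.~Schewior, and B.~Simon.
Speed-robust scheduling: Sand, bricks, and rocks.
In {\em IPCO}, 2021.

\bibitem{LS}
D.~Los and T.~Sauerwald.
Balanced allocations with incomplete information: The power of two queries.
In {\em ITCS}, 2022. arXiv:2107.03916.

\bibitem{LSS}
D.~Los, T.~Sauerwald, and J.~Sylvester.
The power of filling in balanced allocations.
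arXiv:2204.04057.

\bibitem{Park}
G.~Park.
A generalization of multiple choice balls-into-bins: Tight bounds.
arXiv:1201.3310.

\bibitem{PTW}
Y.~Peres, K.~Talwar, and U.~Wieder.
The $(1+\beta)$-choice process and weighted balls-into-bins.
In {\em SODA}, pages 1613--1619, 2010.

\bibitem{SZ}
C.~Stein and M.~Zhong.
Scheduling when you don't know the number of machines.
In {\em SODA}, 2018.

\bibitem{TW}
K.~Talwar and U.~Wieder.
Balanced allocations: A simple proof for the heavily loaded case.
In {\em ICALP}, pages 979--990, 2014. arXiv:1310.5367.

\bibitem{V}
B.~V\"ocking.
How asymmetry helps load balancing.
{\em Journal of the ACM}, 50(4):568--589, 2003.

\bibitem{YSK}
L.~Ying, R.~Srikant, and X.~Kang.
The power of slightly more than one sample in randomized load balancing.
In {\em INFOCOM}, 2015.

\end{thebibliography}

\end{document}
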